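\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\enc}[1]{\ulcorner #1\urcorner}
\newcommand{\app}{\mathbin{@}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\fsym}{\mathsf{f}}
\newcommand{\ssym}{\mathsf{s}}
\newcommand{\leaf}{{\bullet}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\tl}{\mathit{tl}}
\newcommand{\spn}{\mathit{sp}}
\newcommand{\feed}{\mathit{feed}}
\newcommand{\Chain}{\textup{\textsc{Chain}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
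\newcommand{\Fail}{\mathbf{fail}}
\newcommand{\Let}[2]{\mathbf{let}\ #1 = #2\ \mathbf{in}\ }
\newcommand{\Case}[1]{\mathbf{case}\ #1\ \mathbf{of}\ }

\title{Aperiodic Non-Termination in Binary Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the order in which an infinite derivation applies the rules of a logic program, which we call its \emph{trace}. We consider rules with exactly one body atom, atomic goals, and unification with occurs check. For a fixed infinite word $\tau$, we prove that the problem of whether a given program has a derivation with trace $\tau$, from some goal, is decidable if and only if $\tau$ is periodic (the periodic case was known). The proof constructs rules that start arbitrarily long computations along every word that is not ultimately periodic, with no help from the initial goal. The same construction characterises the possible sets of non-periodic uniformly recurrent traces. It also shows that the existence of a \emph{binary chain} is undecidable for two rules and that, for all $m\geq 2$, some non-terminating program of $m$ rules has no infinite derivation built from fewer than $m$ sequences of rules.
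\end{abstract}

\section{Introduction}\label{sect:intro}

Payet~\cite{payet23} distinguishes forms of non-termination by the sequences of rules that they use. A \emph{loop} yields an infinite chain (that is, an infinite derivation) that repeats a single sequence $w$. A \emph{binary chain} uses two sequences, in an order $w_1^{n_0}w_2w_1^{n_1}w_2\cdots$. He gives a sufficient condition for the existence of a binary chain and observes that many other forms could be defined. We ask which of all these forms can be detected exactly: \emph{for which orders of application of the rules can one decide whether a program has an infinite chain that follows this order?} We answer this question for binary logic programs. Section~\ref{sect:intro-traces} makes it precise, Section~\ref{sect:intro-results} states the results and Section~\ref{sect:intro-idea} describes the construction informally.

\subsection{Traces}\label{sect:intro-traces}

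Throughout the paper, goals consist of one term and so do the right-hand sides of rules. This is the setting to which binary unfolding reduces non-termination under the leftmost selection rule~\cite{codishT99,payet23}. Let $P$ consist of such rules $r_1,\dots,r_m$. The \emph{trace} of an infinite chain
\[\seq{s_0}\leadsto_{r_{\tau_0}}\seq{s_1}\leadsto_{r_{\tau_1}}\cdots\]
is the infinite word $\tau=\tau_0\tau_1\cdots$. We let $\Tr(P)$ be the set of all traces of $P$, from all initial goals.

\begin{example}\label{ex:intro}
The following rules are among the examples of~\cite{payet23}:
\[r_1=\big(\fsym(x,\ssym(y)),\seq{\fsym(\ssym(x),y)}\big)\qquad
r_2=\big(\fsym(x,\zero),\seq{\fsym(\ssym(\zero),x)}\big)\]
The goal $\seq{\fsym(\ssym(\zero),\zero)}$ starts a binary chain with trace $2\,12\,112\,1112\cdots$. The goal $\seq{\fsym(x,y)}$ starts a chain with the periodic trace $1^\omega=111\cdots$.
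\end{example}

The periodic trace in this example is no accident. The set $\Tr(P)$ is closed under suffixes and limits, so a binary chain with unbounded exponents $n_i$ always comes with the trace $w_1^\omega$. Periodic traces are well understood: the rules of $w$ can be composed into one rule, and termination of one rule from a most general goal is decidable~\cite{devienne90}. On the other hand, termination of one rule from a \emph{given} goal is undecidable~\cite{devienneLR93}. Since a second rule can produce this goal, it is undecidable whether $21^\omega\in\Tr(P)$.

The last argument needs a distinguished step at which a computation is initialised. It says nothing about the Thue--Morse word or the Fibonacci word, in which every factor comes back at bounded intervals. Such \emph{uniformly recurrent} words cannot be ignored: by compactness, every non-terminating program has a uniformly recurrent trace.

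\subsection{Results}\label{sect:intro-results}

For a set $\cS$ of infinite words over $\{1,\dots,m\}$, let $\Chain(\cS)$ be the problem of whether a given program of $m$ rules has a trace in $\cS$. The set $\cS$ is fixed and need not be computable in any sense. In the setting above, we prove the following.
\begin{itemize}
\item $\Chain(\{\tau\})$ is decidable if and only if $\tau$ is periodic (Theorem~\ref{thm:dichotomy}). Moreover, $\Chain(\cS)$ is undecidable for every non-empty $\cS$ that contains no ultimately periodic word (Theorem~\ref{thm:sets}).
\item The existence of a binary chain is undecidable for programs of two rules, and so is termination for all goals (Corollary~\ref{coro:two}).
\item Among the non-periodic uniformly recurrent words, the sets of traces of programs are exactly the sets defined by a recursively enumerable list of forbidden factors (Corollary~\ref{coro:ur}).
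\item For all $m\geq 2$, there is a non-terminating program of $m$ rules with no infinite chain built from fewer than $m$ sequences (Corollary~\ref{coro:hierarchy}). In particular, some non-terminating program of three rules has no binary chain.
\end{itemize}

\subsection{Computing Without an Initial Goal}\label{sect:intro-idea}

These results rest on one construction (Theorem~\ref{thm:main}). We want the rules to run a machine and to fail if it halts. A rule may start a fresh copy of the machine, but it can pay only for a bounded number of steps of that copy. So most copies must be abandoned and must hand their resources over to others. The survivors have to be selected from the trace alone, because the initial goal may be a variable.

We proceed in levels. At each level, a sequence of \emph{items} is cut into groups by comparing a bounded part of neighbouring items, and each group becomes one item of the next level. An item that remains alone forgets the part on which it agrees with its neighbour, and this pays for its step. In a larger group nothing is forgotten, and the abandoned copies of the machine pay. As only redundant information is erased, a sequence that is not ultimately periodic keeps this property at all levels. Hence, some copies of the machine run for arbitrarily long.

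\subsection{Content of the Paper}

Section~\ref{sect:prel} fixes the notations and Section~\ref{sect:unif} explains how we compute by unification. Section~\ref{sect:levels} defines the levels of a word, without reference to programs, and Section~\ref{sect:program} implements them by rules. Section~\ref{sect:forms} derives the results listed above. Related work, including the origin of the techniques that we borrow, is discussed in Section~\ref{sect:rel-work}, and Section~\ref{sect:conclusion} concludes.

\section{Preliminaries}\label{sect:prel}

We consider words in Section~\ref{sect:words}, machines in Section~\ref{sect:machines} and programs in Section~\ref{sect:programs}. We let $A=\{1,\dots,m\}$, where $m\geq 1$.

\subsection{Words}\label{sect:words}

The sets of finite and infinite words over $A$ are $A^*$ and $A^\omega$, and $\epsilon$ is the empty word. A \emph{factor} of a word is a finite block of consecutive letters. For a finite or infinite word $w$, we let $w^{[D]}$ be the word obtained by repeating each letter $D$ times.

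\begin{definition}
A word $\tau\in A^\omega$ is \emph{periodic} if it has the form $w^\omega$, \emph{ultimately periodic} if it has the form $w'w^\omega$, and \emph{aperiodic} if it is not ultimately periodic. It is \emph{uniformly recurrent} if each of its factors occurs in all of its sufficiently long factors. It is \emph{$K$-power-free} if it has no factor $w^K$ with $w\neq\epsilon$; by convention, all words are $\infty$-power-free. A \emph{limit} of $\tau$ is an infinite word, each prefix of which occurs infinitely often in $\tau$.
\end{definition}

A uniformly recurrent word has the same factors as each of its limits, and it is either periodic or aperiodic.

\begin{definition}
For $F\subseteq A^*$, we let $\Omega_F$ be the set of infinite words with no factor in $F$. If $F$ is recursively enumerable (r.e.), then $\Omega_F$ is an \emph{effective subshift}. The set of infinite words with no \emph{prefix} in a given r.e.\ set is said to be \emph{effectively closed}.
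\end{definition}

In effective statements, an r.e.\ set is given by an algorithm that enumerates it. A problem is \emph{$\Pi^0_1$-hard} if non-halting of Turing machines many-one reduces to it.

\subsection{Machines}\label{sect:machines}

A \emph{machine} $M$ is a deterministic automaton with finitely many states and stacks and a total transition function, which reads one letter of $A$ at every step. Some states are \emph{rejecting}. They are never left, and the initial state is not one of them. We let $q(w)$ be the configuration reached after reading $w\in A^*$. We say that $M$ \emph{rejects} $w$ if the state of $q(w)$ is rejecting, and that it rejects an infinite word if it rejects one of its prefixes.

\begin{lemma}\label{lem:machine}
From an r.e.\ set $Y\subseteq A^*$, one can compute a machine that rejects exactly those infinite words that have a prefix in $Y$.
\end{lemma}
\begin{proof}
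The machine simulates a Turing machine that enumerates $Y$ and repeatedly compares the words obtained with the input received so far. Incoming letters are pushed on one of two buffer stacks. When the simulation needs more input, the buffers exchange their roles and the one that is no longer being filled is emptied.
\end{proof}

\subsection{Programs and Traces}\label{sect:programs}

We use finite first-order terms and, as in~\cite{payet23}, we do not distinguish terms from atoms. (A unary predicate symbol can be put around both sides of all our rules without changing their traces.) The signature contains a constant $\zero$ and a binary symbol, written as an infix colon that associates to the right. We let $G$ be the set of ground terms.

\begin{definition}
An \emph{$m$-program} is a sequence $P=(r_a)_{a\in A}$ of rules $r_a=(u_a,\seq{v_a})$, where $u_a$ and $v_a$ are terms. For a rule $r$, we write $\seq{s}\leadsto_r\seq{v\theta}$ if $(u,\seq{v})$ is a variant of $r$ variable disjoint with $s$ and $\theta$ is a most general unifier of $s$ and $u$. We let $\Tr(P,s)$ be the set of traces of the infinite chains that start from $\seq{s}$, and $\Tr(P)=\bigcup_s\Tr(P,s)$. The program is \emph{non-terminating} if $\Tr(P)\neq\emptyset$. A \emph{binary chain} is an infinite chain whose trace has the form $w_1^{n_0}w_2w_1^{n_1}w_2\cdots$, where $w_1,w_2$ are non-empty and $n_0,n_1,\ldots\in\nat$.
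\end{definition}

\section{Computing by Unification}\label{sect:unif}

Since the trace is prescribed, a program cannot branch by choosing a rule. All branching has to take place inside unification. We obtain it from the known correspondence between unification and the affine $\lambda$-calculus~\cite{hindley89,mairson04}. We present this correspondence with sets of finite ground terms, so that the occurs check needs no separate treatment.

\subsection{Values and Expressions}

\begin{definition}
The set of ground instances of a term $s$ is denoted as $[s]$ and is called a \emph{value}. For all $S,T\subseteq G$, we let
\[S\times T=\{g:g'\mid g\in S,\ g'\in T\}\qquad
S\app T=\{g'\mid (g:g')\in S\text{ for some }g\in T\}\]
For a rule $r=(u,\seq{v})$, we let $[r]=[u:v]$.
\end{definition}

Products associate to the right. Values are non-empty, and a product of values is a value. Both operations distribute over unions in each argument, hence they are monotone.

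\begin{lemma}\label{lem:ground}
We have $\tau\in\Tr(P,s)$ if and only if the sets $S_0=[s]$ and $S_{n+1}=[r_{\tau_n}]\app S_n$ are all non-empty. We have $\tau\in\Tr(P)$ if and only if this holds with $S_0=G$.
\end{lemma}
\begin{proof}
Let $r=(u,\seq{v})$ be variable disjoint with $s$. The ground solutions of $s=u$ are the ground instances of a most general unifier. So $[r]\app[s]=[t]$ if $\seq{s}\leadsto_r\seq{t}$, and $[r]\app[s]=\emptyset$ if $r$ does not apply to $\seq{s}$. This proves the first claim. The second follows by monotonicity, as $G=[x]$ for a variable $x$.
\end{proof}

By monotonicity again, $\Tr(P)$ is the effective subshift that forbids the finite words which cannot be applied to $\seq{x}$.

\begin{definition}
An \emph{expression} is built from values and \emph{parameters} using $\times$ and $\app$, in such a way that no parameter occurs twice. A \emph{pattern} is an expression built from parameters using $\times$ only. If the parameters of $e$ are among $x_1,\dots,x_n$, then $e(S_1,\dots,S_n)$ is the set obtained by evaluating $e$ with $x_i=S_i$.
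\end{definition}

\begin{lemma}\label{lem:lambda}
Let $\pi$ be a pattern with parameters $x_1,\dots,x_n$ and $e$ be an expression whose parameters are among these. One can compute a value $\lambda\pi.e$ such that, for all $S\subseteq G$,
\begin{equation}\label{eq:lambda}
(\lambda\pi.e)\app S=\bigcup\big\{e(\{g_1\},\dots,\{g_n\})\;\big|\;\pi(\{g_1\},\dots,\{g_n\})\subseteq S\big\}
\end{equation}
It has the form $[r]$ for a rule $r$, unless $(\lambda\pi.e)\app G=\emptyset$. Moreover, for all non-empty $S_1,\dots,S_n$,
\begin{equation}\label{eq:beta}
(\lambda\pi.e)\app\pi(S_1,\dots,S_n)=e(S_1,\dots,S_n)
\end{equation}
\end{lemma}
\begin{proof}
Regard the parameters as variables and $\pi$ as a term. Associate a variable with each occurrence of a subexpression of $e$, using $x_i$ for the parameter $x_i$ and a new variable otherwise. For an occurrence with variable $y$, write the equation $y=s$ if it is a value $[s]$ (with $s$ renamed apart), $y=y_1:y_2$ if it is a product, and $y_1=y_2:y$ if it is an application, where $y_1,y_2$ are the variables of the operands. Let $y_e$ be the variable of $e$. By induction on $e$, we have $g\in e(\{g_1\},\dots,\{g_n\})$ if and only if these equations have a ground solution with $y_e=g$ and $x_i=g_i$ for all $i$.

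If there is no solution, we let $\lambda\pi.e=[\zero]$. Otherwise, we let $\lambda\pi.e=[(\pi:y_e)\theta]$, where $\theta$ is a most general unifier of the equations. This gives~\eqref{eq:lambda}. Then~\eqref{eq:beta} follows by distributivity, because each parameter occurs at most once in $e$ and those that do not occur range over non-empty sets.
\end{proof}

For a finite set identified with $\{1,\dots,n\}$, we encode its element $i$ by the \emph{tag}
\[\enc{i}=[(y_1:\cdots:y_n):y_i]\]
where the $y_j$'s are distinct variables. Then $\enc{i}\app(S_1\times\cdots\times S_n)=S_i$ for all non-empty $S_1,\dots,S_n$. We use the following abbreviations:
\begin{align*}
\Fail &\quad\text{for}\quad [\zero]\app[\zero]\\
\Let{\pi}{e}e' &\quad\text{for}\quad (\lambda(\pi\times z).e')\app(e\times z)\\
\Case{e}(i\mapsto e_i) &\quad\text{for}\quad
\big(e\app((\lambda z.e_1)\times\cdots\times(\lambda z.e_n))\big)\app z
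\end{align*}
Here, $z$ is the product of the parameters of $e'$ that are not in $\pi$ (resp.\ of all the parameters of the $e_i$'s), and these must not occur in $e$. If there are none, we use a dummy parameter with value $[\zero]$. Note that different branches of a case distinction may use the same parameter.

The expression $\Fail$ evaluates to $\emptyset$. By~\eqref{eq:beta}, the other two behave as expected when their parameters denote non-empty sets. If $e$ evaluates to $\pi(S_1,\dots,S_n)$ with non-empty $S_i$'s, then the \textbf{let} evaluates $e'$ with $x_i=S_i$. If $e$ evaluates to $\enc{i}$, then the \textbf{case} evaluates $e_i$, even if other branches fail. Moreover, by~\eqref{eq:lambda}, matching a pattern $x\times y$ against $G$ is the same as matching it against $G\times G$.

\subsection{Data}\label{sect:data}

A \emph{tree} is either the leaf $\leaf$ or a pair $l\cdot r$ of trees. Trees and stacks are encoded by
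\begin{align*}
\enc{\leaf}&=\enc{\mathrm{leaf}}\times[\zero] &
\enc{l\cdot r}&=\enc{\mathrm{node}}\times\enc{l}\times\enc{r}\\
\enc{\epsilon}&=\enc{\mathrm{end}}\times[\zero] &
\enc{bw}&=\enc{b}\times\enc{w}
\end{align*}
where the first factor is always a tag. A configuration of a machine is encoded by the product of the tag of its state and the encodings of its stacks. With \textbf{let} and \textbf{case}, an expression can inspect a bounded top part of such data. In each branch, it can then build new data from constants and from the parts not inspected, using each of them at most once. In particular, for every machine $M$ and $a\in A$, there is an expression $\mathit{step}_a$ such that
\[\mathit{step}_a(\enc{q(w)})=
\begin{cases}\emptyset&\text{if $M$ rejects $w$}\\ \enc{q(wa)}&\text{otherwise.}\end{cases}\]

We also need to concatenate lists of unbounded length, for which we use difference lists. For values $S_1,\dots,S_n$, the \emph{queue}
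\[Q(S_1,\dots,S_n)=\{(g_1:\cdots:g_n:g):g\mid g_i\in S_i,\ g\in G\}\]
is a value. Let $\mathit{cat}=[((x:y):(y:z)):(x:z)]$ and $\mathit{take}=[((x:y):z):(x:y:z)]$. Directly from the definitions, we have
\begin{align*}
\mathit{cat}\app\big(Q(S_1,\dots,S_n)\times Q(T_1,\dots,T_p)\big)&=Q(S_1,\dots,S_n,T_1,\dots,T_p)\\
\mathit{take}\app Q(S_1,\dots,S_n)&=S_1\times Q(S_2,\dots,S_n)\qquad\text{if }n\geq 1
\end{align*}
We never test a queue for emptiness. For $w\in A^*$, we let $Q(w)$ be the queue of the tags of its letters.

These tools already describe the traces from a \emph{given} goal.

\begin{proposition}\label{prop:goal}
The sets $\Tr(P,s)$, for $m$-programs $P$ and terms $s$, are exactly the effectively closed subsets of $A^\omega$.
\end{proposition}
\begin{proof}
These sets are effectively closed by Lemma~\ref{lem:ground}. Conversely, given an effectively closed set, take a machine that rejects exactly its complement (Lemma~\ref{lem:machine}). Let $[s]=\enc{q(\epsilon)}$ and $[r_a]=\lambda y.\mathit{step}_a(y)$. This defines a rule, as $\mathit{step}_a(\enc{q(\epsilon)})\neq\emptyset$, and Lemma~\ref{lem:ground} gives the result.
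\end{proof}

This proof depends entirely on the initial goal. The next two sections show how to do without it.

\section{The Levels of a Word}\label{sect:levels}

\subsection{Groups of Trees}

A \emph{move} transforms a tree in one of three ways:
\[\leaf\mapsto\leaf\ \ (\text{type }0)\qquad
\leaf\cdot r\mapsto r\ \ (\text{type }1)\qquad
(l\cdot l')\cdot r\mapsto l\cdot(l'\cdot r)\ \ (\text{type }2)\]
Exactly one move applies to each tree, and it can be undone if its type is known. The \emph{head} $\hd(t)\in H=\{0,1,2\}^4$ lists the types of the first four moves from $t$, and the \emph{tail} $\tl(t)$ is the resulting tree. So $t$ is determined by its head and its tail. We let $d=\leaf\cdot\leaf$ and $\delta=\hd(d)=1000$. No other tree has head $\delta$.

We fix a linear order on $H$ with least element $\delta$. We also fix pairwise distinct trees $L_a$, $R_{\alpha,\beta}$ and $R_\alpha$, for $a\in A$ and $\alpha,\beta\in H$, all different from $\leaf$.

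\begin{definition}\label{def:groups}
Let $t_0,t_1,\dots$ be a finite or infinite sequence of trees and $\alpha_j=\hd(t_j)$. An index $j$ is
\begin{itemize}
\item a \emph{flat cut} if $j\geq 1$ and $\alpha_{j-1}=\alpha_j\neq\delta$,
\item a \emph{peak cut} if $j\geq 2$ and $\alpha_{j-2}<\alpha_{j-1}>\alpha_j$,
\item a \emph{cut} if it is $0$, a flat cut or a peak cut.
\end{itemize}
We let
\[c_j=\begin{cases}
\leaf\cdot\tl(t_j)&\text{if $j$ is a cut}\\
R_{\alpha_{j-1},\alpha_j}\cdot(\tl(t_j)\cdot c_{j-1})&\text{otherwise.}
\end{cases}\]
If $i<j$ are consecutive cuts, then $t_i,\dots,t_{j-1}$ is a \emph{group}. Its \emph{output} is $c_{j-1}$ if $j$ is a flat cut and $R_{\alpha_j}\cdot c_{j-1}$ if $j$ is a peak cut.
\end{definition}

\begin{example}
Let $\delta<\alpha<\beta$. In the sequence of heads
\[\alpha\mid\alpha\ \beta\mid\alpha\mid\alpha\ \delta\ \delta\ \beta\mid\beta\cdots\]
the bars mark the cuts $1,3,4,8$, of which only $3$ is a peak cut. The outputs of the first and third groups omit the head $\alpha$. In both cases, it can be recovered from the next group.
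\end{example}

\begin{lemma}\label{lem:groups}
With the notations of Definition~\ref{def:groups}:
\begin{enumerate}
\item An infinite sequence that is not eventually equal to $d$ has infinitely many cuts.
\item If a group consists of the single tree $t_i$, then $i+1$ is a flat cut. So $\alpha_i=\alpha_{i+1}\neq\delta$ and the output is $\leaf\cdot\tl(t_i)$.
\item If the sequence of outputs contains $n$ consecutive copies of a non-empty block, where $n\in\nat\cup\{\omega\}$, then so does $t_0,t_1,\dots$
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Suppose that there is a last cut. If $\alpha_{j-1}<\alpha_j$ for some $j$ beyond it, then $\alpha_j\neq\delta$, and $\alpha_j<\alpha_{j+1}$ because $j+1$ is not a cut. This would go on forever, but $H$ is finite. So the heads are eventually non-increasing, hence eventually constant. As there are no more flat cuts, the constant is $\delta$.
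\item If $i+1$ were a peak cut, then we would have $i\geq 1$ and $\alpha_{i-1}<\alpha_i$, so $i$ would not be a cut.
\item Call an output \emph{small} if its left subtree is $\leaf$ and \emph{large} otherwise. By~(2), the small outputs are those of the groups with one tree.

A large output can be parsed from the root, because the trees $\leaf$, $R_\alpha$ and $R_{\alpha,\beta}$ are pairwise distinct. This gives the heads and tails of all the trees $t_i,\dots,t_{j-1}$ of its group. It also gives the next head $\alpha_j$, which is either recorded by $R_{\alpha_j}$ or equal to $\alpha_{j-1}$. A small output gives the tail of its tree and, by~(2), the head of this tree is that of the next tree.

Suppose that the repeated block contains a large output. Each maximal run of small outputs of the block is adjacent, inside the block, to a large output, which gives the common head of the trees of the run. So the block determines the trees from which it comes, and its $n$ copies come from $n$ equal blocks of trees. Now suppose that the block contains small outputs only. Then the trees from which its $n$ copies come all have the same head. Hence they are determined by their tails, and the conclusion is the same.\qedhere
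\end{enumerate}
\end{proof}

\subsection{A Potential}

We need a quantity that decreases under moves and does not grow much when two trees are paired. Let $|t|$ be the number of nodes of $t$, leaves included. We define:
\begin{align*}
N(\leaf)&=0 & N(l\cdot r)&=|l|+N(r)\\
\spn(\leaf)&=0 & \spn(l\cdot r)&=\spn(r)+1\\
h(\leaf)&=1 & h(l\cdot r)&=\max(h(l)+1,\,h(r))\\
\mu(\leaf)&=0 & \mu(l\cdot r)&=\max(h(l)+\spn(r),\,\mu(r))
\end{align*}
and $\Phi(t)=N(t)+\mu(t)$. Intuitively, $N(t)$ counts the moves from $t$ to $\leaf$, and $\mu(t)$ bounds the length $\spn$ of the rightmost branch during these moves.

\begin{lemma}\label{lem:potential}
For all trees $t,l,r$:
\begin{enumerate}
\item A move from $t$ increases neither $h$ nor $\mu$. If $t\neq\leaf$, it decreases $N$ by $1$.
\item $\Phi(l\cdot r)\leq\Phi(l)+h(l)+1+\Phi(r)$.
\item $\Phi(\leaf\cdot\tl(t))\leq\Phi(t)-2$ if $t\notin\{\leaf,d\}$. Moreover, $\leaf\cdot\tl(d)=d$.
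\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item This is immediate for types $0$ and $1$. In a move $(l\cdot l')\cdot r\mapsto l\cdot(l'\cdot r)$, the value of $N$ goes from $|l|+|l'|+1+N(r)$ to $|l|+|l'|+N(r)$. That of $h$ goes from $\max(h(l)+2,h(l')+1,h(r))$ to $\max(h(l)+1,h(l')+1,h(r))$. That of $\mu$ is $\max(h(l)+1+\spn(r),h(l')+\spn(r),\mu(r))$ on both sides.
\item We have $\spn(t)\leq\mu(t)$ and, by induction, $|t|=N(t)+\spn(t)+1$. So $N(l\cdot r)\leq\Phi(l)+1+N(r)$ and $\mu(l\cdot r)\leq h(l)+\mu(r)$.
\item If $N(t)\geq 4$, then $\Phi(\tl(t))\leq\Phi(t)-4$ by~(1), and pairing with $\leaf$ adds at most $2$ by~(2). If $N(t)<4$, then $\tl(t)=\leaf$, so $\leaf\cdot\tl(t)=d$, and $\Phi(d)=2$. Finally, a tree $t\notin\{\leaf,d\}$ has $N(t)\geq 2$ and $\mu(t)\geq 2$, hence $\Phi(t)\geq 4$.\qedhere
\end{enumerate}
\end{proof}

We fix $B$ such that $\Phi(t)+h(t)+1\leq B$ whenever $t$ is one of the trees $L_a$, $R_{\alpha,\beta}$, $R_\alpha$. We let $E=3B+4$ and $D=B+E$. These constants depend on $m$ only.

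\subsection{Items}

An \emph{item} is a tuple $(t,f,\sigma,\rho)$, where $t$ is a tree, $f\in\nat$ and $\sigma,\rho\in A^*$. The number $f$ is the \emph{fuel}, that is, the number of steps for which the item can pay. A copy of the machine will be attached to the item; $\sigma$ is the input that it has read and $\rho$ is the input that remains available.

\begin{definition}\label{def:levels}
The \emph{levels} of $\tau\in A^\omega$ are the following finite or infinite sequences of items. Level~$0$ consists of the items $(L_{\tau_j},D,\epsilon,\tau_j^D)$ for $j\in\nat$.

Suppose that level $\ell$ consists of the items $I_j=(t_j,f_j,\sigma_j,\rho_j)$ and write $\rho_j=a_j\rho'_j$ with $a_j\in A$. Apply Definition~\ref{def:groups} to $t_0,t_1,\dots$ and let
\[C_j=\begin{cases}
(c_j,\ f_j-1,\ \sigma_ja_j,\ \rho'_j)&\text{if $j$ is a cut}\\
(c_j,\ f+f_j-1,\ \sigma,\ \rho\sigma_j\rho_j)&\text{otherwise, where }C_{j-1}=(c_{j-1},f,\sigma,\rho).
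\end{cases}\]
For each cut $j\geq 1$, let $O_j$ be $C_{j-1}$ with its tree replaced by the output of the group that ends at $j-1$. Level $\ell+1$ consists of the items $O_j$, in order, renumbered from $0$.
\end{definition}

The next lemma states that neither the fuel nor the input ever runs out.

\begin{lemma}\label{lem:invariant}
All the levels are well defined. The items $(t_j,f_j,\sigma_j,\rho_j)$ of level $\ell$ satisfy
\[t_j\neq\leaf\qquad h(t_j)\leq B+\ell\qquad|\sigma_j|=\ell\qquad|\rho_j|\geq f_j\geq\Phi(t_j)+\ell+E\]
Moreover, $\sigma_j\rho_j=w_j^{[D]}$ for non-empty words $w_j$ such that $w_0\cdots w_j$ is a prefix of $\tau$.
\end{lemma}
\begin{proof}
We proceed by induction on $\ell$.
\begin{itemize}
\item (Base: $\ell=0$) This follows from the choice of $B$ and $D$.
\item (Induction) Suppose that level $\ell$ has these properties. Then $|\rho_j|\geq f_j\geq 1$, so level $\ell+1$ is defined. Let $(t,f,\sigma,\rho)$ be the item that comes from a group with indices $i,\dots,i+n$. All the sums below range over these indices.

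We have $t\neq\leaf$ and $|\sigma|=\ell+1$, and $\sigma\rho$ is the concatenation of the words $\sigma_j\rho_j$ of the group. Moreover, $f=\sum(f_j-1)\leq\sum(|\rho_j|-1)\leq|\rho|$. The tree $t$ is obtained from $\tl(t_i)$ by repeatedly adding a left subtree $l$ with $h(l)\leq B+\ell$. So $h(t)\leq B+\ell+1$.

It remains to prove $f\geq\Phi(t)+\ell+1+E$. If $n=0$, then $t_i\neq d$ and $t=\leaf\cdot\tl(t_i)$ by Lemma~\ref{lem:groups}(2). By Lemma~\ref{lem:potential}(3), the potential has decreased by at least $2$, while the fuel has decreased by $1$, as required. If $n\geq 1$, then Lemma~\ref{lem:potential} gives $\Phi(c_i)\leq\Phi(t_i)$ and
\[\Phi(c_j)\leq\Phi(c_{j-1})+\Phi(t_j)+2B+\ell+1\qquad(i<j\leq i+n)\]
A peak cut adds at most $B$. Therefore,
\begin{align*}
f-\Phi(t)&\geq(n+1)(\ell+E-1)-n(2B+\ell+1)-B\\
&=\ell+E-1+n(B+2)-B\ \geq\ \ell+1+E\qedhere
\end{align*}
\end{itemize}
\end{proof}

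\begin{proposition}\label{prop:levels}
Let $\tau\in A^\omega$.
\begin{enumerate}
\item If $\tau$ is aperiodic, then all its levels are infinite.
\item If $\tau$ is $K$-power-free, with $K$ finite, then no level has $K$ consecutive items with tree $d$.
\item If $\tau$ is ultimately periodic, then there is an infinite level in which all but finitely many items have tree $d$.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item The sequence of trees of level $0$ is aperiodic. If that of level $\ell$ is infinite and aperiodic, then so is that of level $\ell+1$, by Lemma~\ref{lem:groups}(1) and~(3).
\item Apply Lemma~\ref{lem:groups}(3) repeatedly, down to level $0$.
\item Suppose that there is no such level. Then all the levels are infinite, by Lemma~\ref{lem:groups}(1). Let $p$ be an eventual period of $\tau$. We claim that each level has an eventual period $n$ such that $|w_j\cdots w_{j+n-1}|=p$ for all large $j$, with the notations of Lemma~\ref{lem:invariant}. This holds at level~$0$. If it holds at level $\ell$, then the set of cuts is infinite and eventually invariant under $j\mapsto j+n$. So the claim holds at level $\ell+1$, with the number of cuts per period in place of $n$. Consequently, at every level $\ell$, we have $\ell=|\sigma_j|\leq D|w_j|\leq Dp$ for all large $j$, which is impossible.\qedhere
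\end{enumerate}
\end{proof}

\section{From Levels to Rules}\label{sect:program}

The statements of this section are parametric in a machine $M$ and in $K\in\{2,3,\dots\}\cup\{\infty\}$. We let $k=K$ if $K$ is finite and $k=2$ otherwise. We keep the notations of Definition~\ref{def:levels}.

\begin{definition}
An index $j$ of a level is \emph{blocked} if $M$ rejects $\sigma_j$, or if $K$ is finite, $j\geq K$ and $t_{j-1}=\cdots=t_{j-K}=d$.
\end{definition}

We construct rules that compute the levels of the trace and fail at blocked indices. The current goal stores, for each level, the last $k$ heads and the item $C_j$ under construction. The fuel of an item is a queue of copies of a single value $W$, the \emph{worker}. Each copy is used once, to process one item at one level.

\subsection{The Worker}\label{sect:worker}

Given $W$, an item is encoded by the value
\[\enc{(t,f,\sigma,\rho)}=Q(\underbrace{W,\dots,W}_{f})\times\enc{t}\times\enc{q(\sigma)}\times Q(\sigma)\times Q(\rho)\]
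The following expression removes one worker from an item $x$ and applies it to the rest of the item and to a store $y$:
\[\feed(x,y)=\ \Let{x_1\times x_2}{x}\Let{x_3\times x_4}{\mathit{take}\app x_1}x_3\app((x_4\times x_2)\times y)\]
It does not mention $W$, so we may use it in the definition of $W$.

We let $W=\lambda(x\times y_0).e$, where the expression $e$ proceeds as follows.
\begin{enumerate}
\item It splits $x$ into its five components, takes the first letter $a$ from the last one and makes a case distinction on $a$. In each branch, it appends a new tag $\enc{a}$ to the fourth component and binds the third component to the result of $\mathit{step}_a$, using a \textbf{let}. So it fails if the configuration is rejecting.
\item It performs four moves on the tree, by case distinctions. In each branch, the head $\beta_0$ of the tree is then fixed and the encoding of its tail is available.
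\item It continues with the expression $e_{\beta_0}$ defined below.
\end{enumerate}
Stored heads are tags for the set $H\cup\{\bot\}$, where $\bot$ stands for a missing item. For $0\leq i<k$ and $\beta_1,\dots,\beta_i\in H\cup\{\bot\}$, we let
\begin{equation}\label{eq:window}
e_{\beta_0\dots\beta_i}=\enc{\beta_i}\times\big(\Let{z_i\times y_{i+1}}{y_i}\Case{z_i}(\beta\mapsto e_{\beta_0\dots\beta_i\beta})\big)
\end{equation}
This shifts the stored heads by one place. It is important that each tag is written \emph{outside} the case distinction on the next one, since the latter may be unknown. Finally, $e_{\beta_0\dots\beta_k}$ is $\Let{x'\times y}{y_k}e'$, where $e'$ is given by the first line that applies:
\[\begin{array}{ll}
\Fail&\text{if $K$ is finite and }\beta_1=\cdots=\beta_k=\delta\\
\mathit{new}\times y&\text{if }\beta_1=\bot\\
\mathit{new}\times\feed(x',y)&\text{if }\beta_1=\beta_0\neq\delta\\
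\mathit{new}\times\feed(\mathit{mark}(x'),y)&\text{if }\beta_2\neq\bot\text{ and }\beta_2<\beta_1>\beta_0\\
\mathit{join}(x')\times y&\text{otherwise.}
\end{array}\]
The three auxiliary expressions carry out Definition~\ref{def:levels}:
\begin{itemize}
\item $\mathit{new}$ assembles the components obtained in steps~1 and~2 into an item whose tree is $\leaf\cdot\tl(t)$, where $t$ is the tree of $x$.
\item $\mathit{mark}(x')$ replaces the tree $c$ of $x'$ by $R_{\beta_0}\cdot c$.
\item $\mathit{join}(x')$ replaces the tree $c$ of $x'$ by $R_{\beta_1,\beta_0}\cdot(\tl(t)\cdot c)$. Using $\mathit{cat}$, it appends the fuel of $x$ to that of $x'$, and the two queues of letters of $x$ to the last component of $x'$. The configuration of $x$ is dropped.
\end{itemize}
No branch uses a parameter twice. So $e$ is an expression, and $W$ can be computed from $M$ and $K$ by Lemma~\ref{lem:lambda}.

Consider a level of some word. We let $\alpha_j=\bot$ for $j<0$ and $\enc{C_{-1}}=[\zero]$. For $S\subseteq G$, and $j$ an index of the level or $-1$, we let
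\[Z_j(S)=\enc{\alpha_j}\times\cdots\times\enc{\alpha_{j-k+1}}\times\enc{C_j}\times S\]
This is the store after item $j$, where $S$ is the store of the higher levels.

\begin{lemma}\label{lem:worker}
Let $j$ be an index of a level.
\begin{enumerate}
\item If $j$ is not blocked and $S\neq\emptyset$, then
\[\feed(\enc{I_j},Z_{j-1}(S))=\begin{cases}
Z_j(\feed(\enc{O_j},S))&\text{if $j\geq 1$ is a cut}\\
Z_j(S)&\text{otherwise.}
\end{cases}\]
\item For $0\leq i<k$, we have
\[\feed(\enc{I_j},\enc{\alpha_{j-1}}\times\cdots\times\enc{\alpha_{j-i}}\times G)\subseteq\enc{\alpha_j}\times\cdots\times\enc{\alpha_{j-i}}\times G\]
\item The set $\feed(\enc{I_j},\enc{\alpha_{j-1}}\times\cdots\times\enc{\alpha_{j-k}}\times G)$ is empty if $j$ is blocked, and it is included in $Z_j(G)$ if $j$ is a cut.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:invariant}, $f_j\geq 1$ and $\rho_j\neq\epsilon$. So, in all cases, $\feed$ evaluates $e$ with $x=\enc{(t_j,f_j-1,\sigma_j,\rho_j)}$ and with $y_0$ equal to the given store. If $M$ rejects $\sigma_j$, the result is empty and there is nothing more to prove. Otherwise, steps~1 and~2 lead to $e_{\alpha_j}$.

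If the store begins with the tags of $\alpha_{j-1},\dots,\alpha_{j-i}$, where $i\leq k$, then $i$ applications of~\eqref{eq:window} show that the result is
\[\enc{\alpha_j}\times\cdots\times\enc{\alpha_{j-i+1}}\times e_{\alpha_j\dots\alpha_{j-i}}\]
where $y_i$ denotes the rest of the store. For $i<k$, the last factor is included in $\enc{\alpha_{j-i}}\times G$ by~\eqref{eq:window}, which proves~(2).

For $i=k$, the first line in the definition of $e'$ applies exactly when $j$ is blocked. Otherwise, the four remaining lines apply respectively when $j=0$, when $j$ is a flat cut, when $j$ is a peak cut and when $j$ is not a cut. At a cut, $\mathit{new}$ evaluates to $\enc{C_j}$ and does not depend on $x'$ or $y$. Taking $x'=y=G$, we get~(3). In~(1), we have $x'=\enc{C_{j-1}}$ and $y=S$. Then the item passed to $\feed$ at a cut $j\geq 1$ is $\enc{O_j}$. If $j$ is not a cut, $\mathit{join}(x')$ evaluates to $\enc{C_j}$, because $(\sigma_ja_j)\rho'_j=\sigma_j\rho_j$.
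\end{proof}

\subsection{Viable Sequences}

\begin{definition}
A finite or infinite sequence of items $J_0,J_1,\dots$ is \emph{viable} if the sets $T_0=G$ and $T_{n+1}=\feed(\enc{J_n},T_n)$ are all non-empty.
\end{definition}

The first part of the next lemma chooses a favourable initial store. The second part shows that the initial store eventually stops having any influence on each level.

\begin{lemma}\label{lem:viable}
Consider the levels of a word $\tau\in A^\omega$.
\begin{enumerate}
\item If no index of any level is blocked, then level $0$ is viable.
\item If level $0$ is viable, then each level has only finitely many blocked indices.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item We prove by induction on $n$, for all levels at once, that a prefix of length $n$ of a level is viable. This is trivial for $n=0$. Let $n\geq 1$ and feed the items $I_0,\dots,I_{n-1}$ successively to $Z_{-1}(G)$. The items $O_j$ for the cuts $1\leq j<n$ form a prefix of the next level, of length less than $n$. It is viable by induction hypothesis. So Lemma~\ref{lem:worker}(1) applies at every step and gives a set $Z_j(S)$ with $S\neq\emptyset$. As $Z_{-1}(G)\subseteq G$, the claim follows by monotonicity.

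\item Suppose that level $\ell$ is infinite and has a viable suffix $I_{j_0},I_{j_0+1},\dots$ Let $T_{j_0}=G$ and $T_{j+1}=\feed(\enc{I_j},T_j)$. By Lemma~\ref{lem:worker}(2) and monotonicity,
\[\emptyset\neq T_j\subseteq\enc{\alpha_{j-1}}\times\cdots\times\enc{\alpha_{j-k}}\times G\qquad\text{for all }j\geq j_0+k\]
By Lemma~\ref{lem:worker}(3), no index $j\geq j_0+k$ is blocked.

Suppose moreover that level $\ell+1$ is infinite. Then level $\ell$ has a cut $j_1\geq j_0+k$. Let $S_{j_1}=G$ and, for $j>j_1$, let $S_j=\feed(\enc{O_j},S_{j-1})$ if $j$ is a cut and $S_j=S_{j-1}$ otherwise. We claim that $T_{j+1}\subseteq Z_j(S_j)$, and hence $S_j\neq\emptyset$, for all $j\geq j_1$. For $j=j_1$ this is Lemma~\ref{lem:worker}(3), and the induction step is Lemma~\ref{lem:worker}(1) together with monotonicity. So the items $O_j$ for the cuts $j>j_1$ form a viable infinite suffix of level $\ell+1$.

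All the levels below an infinite level are infinite. Hence, by induction on $\ell$, every infinite level has a viable infinite suffix and finitely many blocked indices.\qedhere
\end{enumerate}
\end{proof}

By combining Proposition~\ref{prop:levels} and Lemma~\ref{lem:viable}, we obtain the main construction.

\begin{theorem}\label{thm:main}
From $m$, an r.e.\ set $F\subseteq A^*$ and $K\in\{2,3,\dots\}\cup\{\infty\}$, one can compute an $m$-program $P_{F,K}$ such that:
\begin{enumerate}
\item every $K$-power-free word of $\Omega_F$ is a trace of $P_{F,K}$,
\item every aperiodic trace of $P_{F,K}$ has a limit in $\Omega_F$,
\item if $K$ is finite, then every trace of $P_{F,K}$ is aperiodic.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be the machine of Lemma~\ref{lem:machine} for $Y=\{(ww')^{[D]}\mid w\in A^*,\ w'\in F\}$. For all $\xi\in A^\omega$, it rejects $\xi^{[D]}$ if and only if $\xi\notin\Omega_F$. Construct $W$ from $M$ and $K$ and let
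\[[r_a]=\lambda y.\feed\big(\enc{(L_a,D,\epsilon,a^D)},y\big)\qquad(a\in A)\]
Index $0$ of level $0$ is never blocked, so this value yields a non-empty set when applied to $Z_{-1}(G)$, by Lemma~\ref{lem:worker}(1). Hence it does define a rule (Lemma~\ref{lem:lambda}). By Lemma~\ref{lem:ground}, a word $\tau$ is a trace of $P_{F,K}=(r_a)_{a\in A}$ if and only if its level $0$ is viable.

By Lemma~\ref{lem:invariant}, the word $\sigma_j$ of level $\ell$ is the prefix of length $\ell$ of $\xi^{[D]}$, for a suffix $\xi$ of $\tau$ that starts at a position at least $j$. We use this in the first two parts.
\begin{enumerate}
\item Let $\tau\in\Omega_F$ be $K$-power-free. All its suffixes are in $\Omega_F$, so $M$ rejects no $\sigma_j$. With Proposition~\ref{prop:levels}(2), it follows that no index is blocked. So $\tau$ is a trace by Lemma~\ref{lem:viable}(1).
\item Let $\tau$ be an aperiodic trace. By Proposition~\ref{prop:levels}(1) and Lemma~\ref{lem:viable}(2), each level $\ell$ has an index $j\geq\ell$ that is not blocked. So $\tau$ has a suffix $\xi_\ell$, starting at a position at least $\ell$, such that $M$ does not reject the first $\ell$ letters of $\xi_\ell^{[D]}$. By compactness, a subsequence of $(\xi_\ell)$ converges to a word $\xi$, which is a limit of $\tau$. The machine rejects no prefix of $\xi^{[D]}$, hence $\xi\in\Omega_F$.
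\item If $K$ is finite and $\tau$ is ultimately periodic, then some level has infinitely many blocked indices, by Proposition~\ref{prop:levels}(3). So $\tau$ is not a trace, by Lemma~\ref{lem:viable}(2).\qedhere
\end{enumerate}
\end{proof}

We note that one may also require every variable of a right-hand side to occur in the left-hand side, as in term rewriting. Indeed, replace each rule $r=(u,\seq{v})$ by $r'=((x_1:\cdots:x_n:z):u,\seq{z:v})$, where $x_1,\dots,x_n$ are the variables of $v$ and $z$ is new. Then $[r']\app G=[r']\app(G\times G)$ and $[r']\app(G\times S)=G\times([r]\app S)$, so $\Tr(P)$ does not change.

\section{Forms of Infinite Chains}\label{sect:forms}

\subsection{Decidability}

For a Turing machine $\cT$, we let $F_\cT=A$ if $\cT$ halts on the empty input and $F_\cT=\emptyset$ otherwise. This set is r.e., uniformly in $\cT$, and $\Omega_{F_\cT}$ is $\emptyset$ in the first case and $A^\omega$ in the second.

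\begin{theorem}\label{thm:sets}
Let $\cS\subseteq A^\omega$. The problem $\Chain(\cS)$ is $\Pi^0_1$-hard in each of the following cases:
\begin{enumerate}
\item $\cS$ is non-empty and all its words are aperiodic,
\item $\cS$ contains a word that is $K$-power-free for some finite $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K=\infty$ in the first case, and map $\cT$ to $P_{F_\cT,K}$. If $\cT$ does not halt, this program has a trace in $\cS$, by Theorem~\ref{thm:main}(1). If $\cT$ halts, it has no aperiodic trace, by Theorem~\ref{thm:main}(2). In the second case, it then has no trace at all, by Theorem~\ref{thm:main}(3).
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\tau\in A^\omega$. The problem of whether a given $m$-program has the trace $\tau$ is decidable if $\tau$ is periodic, and $\Pi^0_1$-hard otherwise.
\end{theorem}
\begin{proof}
If $\tau$ is aperiodic, we apply Theorem~\ref{thm:sets}. Two cases remain.
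\begin{itemize}
\item Suppose that $\tau$ has an eventual period $p$ but is not periodic. Then $\tau_n\neq\tau_{n+p}$ for some $n$, and the factor $w=\tau_n\cdots\tau_{n+p}$ has a last occurrence in $\tau$. Given $\cT$, let $M$ be the machine of Lemma~\ref{lem:machine} for $Y=F_\cT$. Define expressions by~\eqref{eq:window}, with $k=p$ and tags for $A\cup\{\bot\}$, and let
\[e_{\beta_0\dots\beta_p}=\begin{cases}
\enc{q(\epsilon)}&\text{if }\beta_p\cdots\beta_0=w\\
\mathit{step}_{\beta_0}(y_p)&\text{otherwise.}
\end{cases}\]
Let $[r_a]=\lambda y_0.e_a$. This value yields a non-empty set when applied to the store $\enc{\bot}\times\cdots\times\enc{\bot}\times\enc{q(\epsilon)}$, so it defines a rule. If $\cT$ does not halt, then no step from this store ever fails, so $\tau$ is a trace. Suppose that $\cT$ halts and start from $G$. As in Lemma~\ref{lem:worker}(2), after $p$ or more steps the current set is included in the product of the tags of the last $p$ letters with $G$. So the last occurrence of $w$ sets the configuration to $q(\epsilon)$. From then on, $M$ runs without being reset. It eventually rejects, hence $\tau$ is not a trace.

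\item Suppose that $\tau=w^\omega$. By Lemma~\ref{lem:lambda}, either $w$ cannot be applied at all, or its rules compose into one rule $(u,\seq{v})$. We have to decide whether this rule can be applied forever to $\seq{x}$. This is known to be decidable~\cite{devienne90}; we include an argument for completeness.

The question is whether all the finite subsystems of $\{v^{(i)}=u^{(i+1)}\mid i\in\mathbb{Z}\}$ are solvable, where the superscripts denote variable disjoint copies of the rule. Consider the nodes $(s,i)$, for subterms $s$ of $u$ or $v$ and $i\in\mathbb{Z}$. The children of $(\fsym(s_1,\dots,s_n),i)$ are $(s_1,i),\dots,(s_n,i)$. Let $\approx$ be the least equivalence that relates $(v,i)$ to $(u,i+1)$ and that relates the corresponding children of related nodes with the same function symbol. A failure of unification involves finitely many equations. So, by the usual criterion~\cite{patersonW78}, the answer is positive if and only if no class contains two different function symbols and the child relation induces no cycle on the classes.

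As $\approx$ is invariant under translation, each set $\Delta(s,s')=\{i'-i\mid(s,i)\approx(s',i')\}$ is empty or a coset of a subgroup of $\mathbb{Z}$. We compute these sets by applying the closure rules of $\approx$ repeatedly, each time replacing a non-empty set by the least coset that contains it. This stops because there is no infinite strictly increasing sequence of cosets. The first condition can then be read off. A cycle corresponds to a closed walk of total weight $0$ on the subterms that uses at least one child edge, where child edges have weight $0$ and one may go from $s$ to $s'$ with any weight in $\Delta(s,s')$. The existence of such a walk is an instance of the non-emptiness problem for one-counter automata, which is decidable.\qedhere
\end{itemize}
\end{proof}

\begin{example}[Example~\ref{ex:intro} continued]
No algorithm decides whether two given rules admit the trace $2\,12\,112\,1112\cdots$. The same holds for the Thue--Morse word and for the Fibonacci word.
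\end{example}

Leaving the order unspecified does not help. In particular, the recurrent pairs of~\cite{payet23} cannot be extended to a sound and complete criterion for binary chains whose witnesses are finite and can be checked by an algorithm.

\begin{corollary}\label{coro:two}
A $2$-program is non-terminating if and only if it has a binary chain, and this property is $\Pi^0_1$-complete.
\end{corollary}
\begin{proof}
In a trace over $\{1,2\}$, some letter occurs infinitely often. Take it as $w_2$ and the other letter as $w_1$. By K\"onig's lemma, a program is non-terminating if and only if, for all $n$, some word of length $n$ can be applied to $\seq{x}$. This is a $\Pi^0_1$ property. Hardness is Theorem~\ref{thm:sets}(2) with $\cS=\{1,2\}^\omega$, since the Thue--Morse word is $3$-power-free~\cite{lothaire83}.
\end{proof}

\subsection{Prescribed Traces}

\begin{corollary}\label{coro:ur}
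Let $U$ be the set of non-periodic uniformly recurrent words over $A$. The sets $\Tr(P)\cap U$, for $m$-programs $P$, are exactly the sets $\Omega\cap U$, for effective subshifts $\Omega$. If all the words of $\Omega$ are $K$-power-free for some finite $K$, then $P$ can be chosen without ultimately periodic traces.
\end{corollary}
\begin{proof}
We have already seen that $\Tr(P)$ is an effective subshift. Conversely, let $\Omega=\Omega_F$ and $P=P_{F,K}$, with $K=\infty$ for the first claim. Then $\Omega\subseteq\Tr(P)$. If $\tau\in\Tr(P)\cap U$, then $\tau$ has a limit in $\Omega$. As $\tau$ has the same factors as this limit, $\tau\in\Omega$. The last claim is Theorem~\ref{thm:main}(3).
\end{proof}

Periodic words have to be excluded from $U$. Indeed, if one forbids $21^n2$ whenever the $n$-th Turing machine halts, then it is undecidable whether $(1^n2)^\omega$ belongs to the resulting subshift. In contrast, the algorithm of Theorem~\ref{thm:dichotomy} is uniform in $w$.

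\begin{example}
The set of factors of the Thue--Morse word is decidable. So there is a $2$-program whose uniformly recurrent traces are exactly the words that have the same factors as the Thue--Morse word.
\end{example}

Finally, we show that each additional sequence of rules gives a new form of non-termination. We use the following criterion.

\begin{theorem}[\cite{miller12}]\label{thm:miller}
Let $F\subseteq A^*\setminus\{\epsilon\}$. If $\sum_{w\in F}\gamma^{|w|}\leq m\gamma-1$ for some real $\gamma$ with $1/m<\gamma<1$, then $\Omega_F\neq\emptyset$.
\end{theorem}

\begin{corollary}\label{coro:hierarchy}
For all $m\geq 2$, there is a non-terminating $m$-program that has no trace in $\{w_1,\dots,w_{m-1}\}^\omega$, for any non-empty words $w_1,\dots,w_{m-1}$.
\end{corollary}
\begin{proof}
Fix a rational $\gamma$ with $1/m<\gamma<1/(m-1)$ and let $\eta=m\gamma-1>0$. Choose a finite $K\geq 2$ such that $\sum_{n\geq 1}(m\gamma^K)^n\leq\eta/2$.

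For $i,n\geq 1$, let $F_{i,n}$ be the set of words of length $n$ that are factors of a word of $\{w_1,\dots,w_{m-1}\}^\omega$, for some non-empty $w_1,\dots,w_{m-1}$ of length at most $i$. Such a factor is determined by the tuple $(w_1,\dots,w_{m-1})$, by $n$ successive choices among its components and by an offset less than $i$. So $|F_{i,n}|\leq b_i(m-1)^n$, where $b_i$ is computable from $i$ and does not depend on $n$. As $(m-1)\gamma<1$, we can compute $n_i\geq 1$ such that $|F_{i,n_i}|\,\gamma^{n_i}\leq\eta\,2^{-i-1}$.

The set $F=\{w^K\mid w\neq\epsilon\}\cup\bigcup_{i\geq 1}F_{i,n_i}$ is r.e., and $\Omega_F\neq\emptyset$ by Theorem~\ref{thm:miller}. The words of $\Omega_F$ are $K$-power-free, so $P_{F,K}$ is non-terminating. By Theorem~\ref{thm:main}, each of its traces has a limit in $\Omega_F$. Hence, for every $i$, each trace has a factor of length $n_i$ that is not in $F_{i,n_i}$. The result follows.
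\end{proof}

The bound is optimal, since every trace of an $m$-program is built from the $m$ words of length~$1$. For $m=3$, we get a non-terminating program without binary chains.

\section{Related Work}\label{sect:rel-work}

Loops and binary chains are presented in a common framework in~\cite{payet23}. Sufficient conditions for the non-termination of logic programs are also given in~\cite{payetM06} and, for non-looping chains, in~\cite{payet25}. We are not aware of earlier work on the decidability of a prescribed aperiodic trace. The closest results are the following.
\begin{itemize}
\item Termination of one binary rule is decidable for linear goals~\cite{devienne90} and undecidable for arbitrary goals~\cite{devienneLR93}. These results correspond to the periodic case and to the case $\tau=21^\omega$ of Theorem~\ref{thm:dichotomy}. With one rule, one fact and one goal, satisfiability is undecidable~\cite{hanschkeW93} and one has the power of Turing machines~\cite{devienneLRW94}. Proposition~\ref{prop:goal} and the ultimately periodic case of Theorem~\ref{thm:dichotomy} are modest extensions of this line of work, in which a computation has a distinguished starting point. Theorem~\ref{thm:main} needs none.
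\item For rules built from unary function symbols and one variable, with no constant, Aubert, Bagnol and Seiller~\cite[Proposition~II.23 and Theorem~II.25]{aubertBS15} prove, in our terminology, that every non-terminating program has a periodic trace. By Corollary~\ref{coro:hierarchy}, this fails for two rules over one binary symbol and one constant.
\item Hooper~\cite{hooper66} forces long computations from an arbitrary configuration of a Turing machine. There, the designer of the machine controls the order of the transitions, while in Theorem~\ref{thm:main} the same rules must work along every aperiodic order.
\item Every effective subshift can be simulated by a two-dimensional tiling~\cite{aubrunS13,durandRS10}. Corollary~\ref{coro:ur} is similar in spirit. It uses neither a second dimension nor hidden letters, but it is exact on non-periodic uniformly recurrent words only.
\end{itemize}

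Several ingredients of our proof are known. Lemma~\ref{lem:lambda} is a form of the typability of affine $\lambda$-terms~\cite{hindley89}, which Mairson~\cite{mairson04} uses to evaluate circuits by unification. On values, $\app$ is Meredith's condensed detachment, and tags are the usual encoding of a finite choice by a projection. The fact that aperiodicity provides sparse markers underlies Krieger's marker lemma~\cite{krieger82}. Cutting at local extrema and iterating on the groups comes from deterministic symmetry breaking and locally consistent parsing~\cite{coleV86,mehlhornSU97}, and the accounting of fuel is an instance of amortised analysis~\cite{tarjan85}. What Section~\ref{sect:levels} adds is a parsing that preserves aperiodicity at all levels, never copies unbounded data, and has a bounded total cost per letter. These properties allow a fixed set of rules to perform it.

\section{Conclusion}\label{sect:conclusion}

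For rules with one body atom and atomic goals, we have shown that the existence of an infinite chain with a fixed trace is decidable exactly when this trace is periodic. We have also shown that binary chains are undecidable for two rules and that they do not cover all the non-terminating programs of three rules.

Two questions remain open. We have not characterised the sets $\Tr(P)$ themselves, because our programs run the machine on selected factors of the trace only. Moreover, our results concern narrowing. With rewriting at arbitrary positions, termination is already undecidable for one rule~\cite{dauchet92}, but we do not know which traces are decidable when finite terms are rewritten at the root by matching.

\end{document}
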